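# How Many L₂-Regularized Fits Does an L₁-Regularized Model Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model with an L₁ regularizer can be trained by repeatedly minimizing the same loss under quadratic regularizers. We determine how many such fits are needed in the worst case over nonnegative smooth convex losses in $n$ variables, when the loss is accessed only through exact fits. For relative accuracy $e^{-\sqrt n}\le\epsilon\le n^{-2}$, and regularizers whose matrices are diagonal plus rank at most $\sqrt n$, the answer is $\Theta(\sqrt n\log(1/\epsilon))$. Classical path following is therefore optimal up to a constant factor. The lower bound holds for randomized algorithms with unlimited computation, even if each fit also reveals the local behavior of the loss at its solution, including any derivatives. For arbitrary convex quadratic regularizers we prove a lower bound of $\Omega(\sqrt{n\log(1/\epsilon)})$ in the same range. We also show that finding the optimal orthant can take $\Omega(n)$ fits.

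## 1. Introduction

Sparse log-linear models are commonly fitted by minimizing

$$f(x)=\ell(x)+C\|x\|_1, \tag{1}$$

where $\ell\ge0$ is a smooth convex loss on $\mathbb R^n$. If the last term were quadratic, a standard smooth optimizer would suffice. Andrew and Gao (2007) designed OWL-QN to carry that machinery over to (1), using the fact that $f$ is smooth on each orthant. In their parsing experiment, the L₁ model cost less to train than a single L₂ model. This suggests a basic question. Given a perfect solver for quadratically regularized problems, how much work remains in solving (1)?

Many methods use such a solver. The alternating direction method changes the center of an L₂ penalty (Boyd et al., 2011), and iterative reweighting changes its weights (Daubechies et al., 2010). Active-set methods in the style of grafting (Perkins & Theiler, 2003) refit a subset of the variables. Path following (Renegar, 1988; Kojima et al., 1989) gives a bound of order $\sqrt n\log(1/\epsilon)$, independent of conditioning.

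Better bounds are known in special cases. For L₁ minimization under linear equations, Ene and Vladu (2019) use $\tilde O(n^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ weighted least-squares solves. Lee and Sidford (2019) use randomization and leverage scores to replace $n$ by the rank in linear programming. One might hope that a better choice of weights, random probing, or second-order information would also improve the general bound.

The published lower bounds that we know of leave this possibility open. Those for interior-point methods concern specified families of steps or paths (Todd & Ye, 1996; Deza et al., 2008; Allamigeon et al., 2022). Woodworth and Srebro (2016) treat randomized algorithms with proximal oracles, but their penalties are multiples of the identity, and their instances are hidden by a random rotation in very high dimension. Here the algorithm chooses the metric, the L₁ norm fixes the basis, and the dependence on dimension is the quantity of interest.

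In this paper we show that, for general smooth convex losses and $e^{-\sqrt n}\le\epsilon\le n^{-2}$, no randomized reweighting scheme improves on path following by more than a constant factor. Our model also supplies all local information about the loss and makes computation free. It therefore includes OWL-QN, methods that compute exact leverage scores from a Hessian, and methods such as IRLS-LARS (Lee et al., 2006) that solve an L₁ problem for a local Taylor model exactly.

Our construction borrows the staggered chain of affine functions from Nemirovski (1994) and the idea of a wall from Bubeck et al. (2019). The new ingredients are a matched pair of primal and dual chains, and a proof that a quadratic penalty stops both with constant probability at each link.

### 1.1. Notation

Dividing by $C$, we take $C=1$. A point $x$ is an *$\epsilon$-solution* if $f(x)-\min f\le\epsilon f(0)$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants.

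The *order* of a symmetric matrix $M$ is the largest rank of an off-diagonal block $M_{S,S^c}$. A diagonal matrix plus a matrix of rank $k$ has order at most $k$. Order is unchanged by nonzero scaling and by adding a diagonal matrix. It is also unchanged by inverting a positive definite matrix, because

$$(M^{-1})_{S,S^c}=-(M_{S,S})^{-1}M_{S,S^c}(M^{-1})_{S^c,S^c}.$$

## 2. Quadratic Penalties and Path Following

A *penalty* $q$ is a convex polynomial of degree at most two on a nonempty affine subspace, extended by $+\infty$ elsewhere. The map $u\mapsto\arg\min_x\{q(x)+\frac12\|x-u\|^2\}$ is affine, and its matrix $J$ is symmetric with eigenvalues in $[0,1]$. The order of $q$ is the order of $J$.

In a *call*, an algorithm submits $q$. It receives a minimizer $u$ of $\ell+q$, together with the germ of $\ell$ at $u$. Thus it may use any information that is the same for all losses agreeing near $u$, as with the local oracles of Nemirovski and Yudin (1983). It has no other access to $\ell$. In Theorems 1 and 2 the minimizer always exists and is unique.

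Calls of order zero include:

- evaluating the loss and its derivatives at a point;
- fitting with any weighted, recentered L₂ penalty;
- fixing some variables and refitting the others with an arbitrary linear term.

A penalty given by an L-BFGS matrix with $m$ stored pairs has order at most $2m$. A search over a $k$-dimensional affine subspace has order at most $k$.

The upper bound is the short-step method of Kojima et al. (1989), with a call in place of the linear solve. We include it for completeness. In this section, products and quotients of vectors are taken entrywise.

> **Algorithm 1** Path following by L₂ fits
>
> Evaluate $\ell(0)$, and return $0$ if it vanishes
> $t\Leftarrow8\ell(0)$
> $x\Leftarrow\arg\min\ \ell(x)+\|x\|^2/(4t)$
> $g\Leftarrow\nabla\ell(x)$, $\ p^\pm\Leftarrow t(\mathbf 1\mp g)$
> **while** $3nt>\epsilon\,\ell(0)$ **do**
>   $s^\pm\Leftarrow\mathbf 1\pm g$, $\ t'\Leftarrow t\,(1-1/(8\sqrt{2n}))$
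>   $d\Leftarrow p^+/s^++p^-/s^-$, $\ c\Leftarrow t'/s^+-t'/s^-+dg$
>   $x\Leftarrow\arg\min\ \ell(x)+\sum_i(x_i-c_i)^2/(2d_i)$
>   $g'\Leftarrow\nabla\ell(x)$, $\ p^\pm\Leftarrow(t'\mathbf 1\mp p^\pm(g'-g))/s^\pm$
>   $g\Leftarrow g'$, $\ t\Leftarrow t'$
> **end while**, and return $x$

**Theorem 1.** *For every differentiable convex $\ell\ge0$ and $0<\epsilon\le1/2$, Algorithm 1 finds an $\epsilon$-solution with $O(\sqrt n\log(n/\epsilon))$ calls of order zero.*

*Proof.* Put $p=(p^+,p^-)$ and $s=(\mathbf 1+g,\mathbf 1-g)$. We show that the algorithm maintains

$$x=p^+-p^-,\qquad p,s>0,\qquad \|ps-t\mathbf 1\|\le t/4.$$

Initially $x=-2tg$ and $t\|g\|^2=\|x\|^2/(4t)\le\ell(0)$. Thus $\|g\|^2\le1/8$, and all three conditions hold.

In the loop, the optimality condition $x=c-dg'$ preserves the first condition. The increments satisfy

$$s\,\Delta p+p\,\Delta s=t'\mathbf 1-ps,\qquad \Delta p^\top\Delta s=\Delta x^\top\Delta g\ge0.$$

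Since $\|t'\mathbf 1-ps\|\le3t/8$ and $p_is_i\ge3t/4$, it follows that

$$\|\sqrt{s/p}\,\Delta p\|^2+\|\sqrt{p/s}\,\Delta s\|^2\le3t/16.$$

Hence no entry of $p$ or $s$ changes by more than half its value. The new residual is $\|\Delta p\,\Delta s\|\le3t/32\le t'/4$.

Finally, $\|g\|_\infty<1$ and convexity give $\min f\ge\ell(x)-g^\top x$. Therefore $f(x)-\min f\le\|x\|_1+g^\top x\le p^\top s\le3nt$. The bound follows from the rate at which $t$ decreases. □

## 3. A Loss That Hides Its Orthant

Our main result is the following converse. Its proof is in the appendix.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $0<\epsilon\le n^{-2}$. Consider a randomized algorithm that makes at most $T$ calls, where either*

*(a) all calls have order at most $\sqrt n$, and $T\le c_0\min\{n,\sqrt n\log(1/\epsilon)\}$; or*

*(b) the calls are arbitrary, and $T\le c_0\min\{n,\sqrt{n\log(1/\epsilon)}\}$.*

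*Then there is a nonnegative, strongly convex loss with Lipschitz gradient on which the algorithm returns an $\epsilon$-solution with probability at most $1/10$.*

Theorems 1 and 2(a) match throughout $e^{-\sqrt n}\le\epsilon\le n^{-2}$. We now describe the hard losses.

### 3.1. Two chains

Fix an integer $N\le n/4$ and a number $0<\kappa\le1/2$, and set $\alpha_j=(1-\kappa)^j$. Draw distinct coordinates $a_1,b_1,\dots,a_N,b_N$ uniformly at random. We call $(a_j,b_j)$ *level $j$*. Define

$$y_t=2\sum_{j<t}\alpha_je_{a_j}+\alpha_t\big(e_{a_t}-\tfrac12e_{b_t}\big),\qquad z_s=2\sum_{j<s}\alpha_je_{b_j}+\alpha_s\big(e_{b_s}-\tfrac12e_{a_s}\big).$$

Let $Y$ and $Z$ be the matrices with these columns. For all $s,t$,

$$z_s^\top y_t=-\alpha_{\min(s,t)}^2. \tag{2}$$

The $y_t$ act as candidate parameter vectors and the $z_s$ as candidate gradients.

Our loss will contain the term $-\mathbf 1^\top x$, so that the L₁ term effectively charges only negative entries. It then favors moving along the chain $y_t$, which shrinks the negative entry and adds positive ones. A quadratic penalty has the same curvature for both signs. To favor the same move, it needs to know in advance which coordinates will be positive.

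### 3.2. Walls

A large linear term in the penalty could still select a distant link of either chain. We prevent this with the *walls*

$$W_s(v)=\tfrac1{10}\alpha_s\sqrt{\|v\|^2+\alpha_s^2},$$

which favor early links in proportion to the size of the disturbance. A fixed unit vector has entries of size about $n^{-1/2}$ on a random level. The wall outweighs these when $\kappa$ is a large multiple of $n^{-1/2}$, and this is the source of the square root.

Let $c_{ts}$ equal $\frac14\alpha_t^2$ if $t<s$, $\frac12\alpha_s^2$ if $t=s$, and $\frac34\alpha_s^2$ if $t>s$. Let $\Delta_m$ be the set of probability vectors in $\mathbb R^N$ supported on the first $m$ indices. Writing $r=x-Y\lambda$, define

$$\Psi(x,\lambda;\mu,v)=x^\top Z\mu+\sum_{t,s}\lambda_tc_{ts}\mu_s+\sum_s\mu_sW_s(r)+v^\top r-\tfrac12\|v\|^2-\sum_t\lambda_tW_t(v),$$

$$F_m(x)=\min_{\lambda\in\Delta_m}\ \max_{\mu\in\Delta_m,\ v\in\mathbb R^n}\Psi(x,\lambda;\mu,v).$$

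The function $\Psi$ is convex in $(x,\lambda)$ and concave in $(\mu,v)$. Hence $F_m$ is convex. It is finite and depends only on the first $m$ levels.

With $\eta=\alpha_N/n$, put

$$\ell_m(u)=3n+\min_x\Big\{F_m(x)-\mathbf 1^\top x+\frac\eta2\|x\|^2+\frac1{2\eta}\|u-x\|^2\Big\}. \tag{3}$$

The hard loss is $\ell=\ell_N$. As a Moreau envelope of a strongly convex function, it is strongly convex and has a Lipschitz gradient. Its condition number is $O(\eta^{-2})$, which will be polynomial in $n/\epsilon$.

## 4. Consequences

Once the optimal orthant is known, one call solves (1). Finding that orthant is therefore expensive.

**Corollary 1.** *Suppose that, for every nonnegative strongly convex loss with Lipschitz gradient, a randomized algorithm finds the sign vector of the minimizer of (1) with probability at least $1/2$. Then it makes $\Omega(n)$ calls in the worst case, even with arbitrary penalties.*

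*Proof.* Given the correct sign vector $\xi$, submit the penalty $\xi^\top x$ on the subspace where $x_i=0$ whenever $\xi_i=0$. The reply is the exact minimizer of (1). Now apply Theorem 2(b) with $\epsilon=e^{-n}$. □

Log-linear losses are analytic, so an exact germ determines them. The lower bounds do carry over to this class when the solver has any positive tolerance.

**Corollary 2.** *Fix $\zeta>0$. Suppose that a call returns only a point minimizing $\ell+q$ to within $\zeta$, and the loss there to within $\zeta$. Then, for some admissible choice of replies, Theorem 2 holds with success probability at most $1/5$ and with a loss of the form*

$$\tilde\ell(x)=\beta^{-1}\log\Big(1+\sum_{j=1}^G\exp(x^\top\Phi_j+\gamma_j)\Big),\qquad\beta>0.$$

This is a multiple of the negative log-likelihood of a reranking model with fixed base scores. The number $G$ of candidates may be exponentially large or larger.

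*Proof.* Run the algorithm with exact replies on the loss $\ell$ from Theorem 2. The proof of that theorem gives $f(0)\le4n$, and an error of at least $5n\epsilon$ with probability at least $9/10$.

Choose a ball containing the origin and the minimizer of $f$. Enlarge it until, with probability at least $9/10$, it contains the unit neighborhoods of the output and all replies. On this ball, $\ell$ can be approximated to any uniform accuracy $\zeta'$ by a soft maximum $\tilde\ell$ of zero and finitely many tangent planes.

Let $u$ be a reply to $q$. For small $\zeta'$, strong convexity of $\ell$ makes $\tilde\ell+q$ larger on the unit sphere about $u$ than at $u$. By convexity its minimum lies inside that sphere, so $u$ minimizes it to within $2\zeta'$. For small enough $\zeta'$, the same replies are thus admissible for $\tilde\ell$, and an output with error $5n\epsilon$ for $\ell$ is not an $\epsilon$-solution for $\tilde\ell$. □

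## 5. Conclusions

For general smooth convex losses and $e^{-\sqrt n}\le\epsilon\le n^{-2}$, black-box L₁ training costs $\Theta(\sqrt n\log(1/\epsilon))$ weighted L₂ fits. Randomization, limited-memory metrics and complete local information do not change this order. A faster method must use further structure in the loss.

Our hard losses are not quadratic, and the theorem does not bound the running time of algorithms that read the training data directly. For unrestricted penalties, a gap of $\sqrt{\log(1/\epsilon)}$ remains between our bounds. It would also be interesting to know how many rounds are needed when many fits can run in parallel.

## 6. Appendix: Proof of the Lower Bound

Throughout, $n$ is sufficiently large and $\theta=\kappa/100$.

**Proposition 1.** *The loss $\ell=\ell_N$ is nonnegative, $f(0)\le4n$, and $\min f\le3n+\frac32\alpha_N$.*

*Proof.* Take $\mu=e_1$ and $v=\mathbf 1-z_1$, whose entries lie in $[0,\frac32]$. For every $\lambda$,

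$$\Psi\ge\mathbf 1^\top x-v^\top Y\lambda-\tfrac12\|v\|^2-W_1(v)\ge\mathbf 1^\top x-3n.$$

Thus $\ell\ge0$. Taking $\lambda=e_1$ gives $F_N(0)\le2$, so $f(0)\le4n$.

Taking $\lambda=e_N$ and using (2) gives $F_N(y_N)\le0$. Moreover, $\|y_N\|_1-\mathbf 1^\top y_N=\alpha_N$ and $\|y_N\|^2\le n$. Hence $f(y_N)\le3n+\frac32\alpha_N$. □

We next express a call as a saddle point problem. Given a penalty $q$, let

$$\hat q(x)=-\mathbf 1^\top x+\frac\eta2\|x\|^2+\min_u\Big\{q(u)+\frac1{2\eta}\|u-x\|^2\Big\}.$$

Suppose that $u$ minimizes $\ell_m+q$ and $x$ attains the minimum in (3). Then $x$ minimizes $F_m+\hat q$, and

$$\nabla\hat q(x)=-\mathbf 1+\eta x+(x-u)/\eta. \tag{4}$$

Up to a constant, $\hat q(x)=\frac12x^\top Hx-l^\top x$ for some vector $l$. Diagonalizing $J$ shows that

$$H=\eta I+\frac{(\eta I+(1-\eta)J)^{-1}-I}{1-\eta}\succ0.$$

By Section 1.1, $(I+H)^{-1}$ has the same order as $q$.

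An *$m$-saddle* for $q$ is a saddle point of $\Psi+\hat q$ with $\lambda,\mu\in\Delta_m$. One exists because the simplices are compact and the function is strongly convex in $x$ and strongly concave in $v$. All $m$-saddles for $q$ have the same $x$ and the same $v$.

Put $w=v+\sum_s\mu_s\nabla W_s(r)$. The gradient of a wall is its argument times a scalar in $(0,\frac1{10}]$. Stationarity in $v$ and $x$ therefore gives

$$r=\sigma v,\qquad w=\tau v,\qquad \sigma,\tau\in[1,\tfrac65],\qquad Z\mu+w+Hx=l. \tag{5}$$

The remaining saddle conditions say that $\lambda$ and $\mu$ are supported on the indices at most $m$ that maximize, respectively,

$$A_t=w^\top y_t+W_t(v)-\sum_sc_{ts}\mu_s,\qquad B_s=x^\top z_s+W_s(r)+\sum_t\lambda_tc_{ts}. \tag{6}$$

Call level $m$ *good* for $q$ if every $m$-saddle satisfies

$$\tau\big(v_{a_m}+\tfrac12v_{b_m}\big)-\tfrac14\alpha_m\mu_m\le\theta(\alpha_m+\|v\|), \tag{7}$$

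$$\sigma\big(v_{b_m}+\tfrac12v_{a_m}\big)-\tfrac14\alpha_m\lambda_m\le\theta(\alpha_m+\|v\|). \tag{8}$$

This property depends only on $q$ and the first $m$ levels. For $j>m$, put $\xi_j=|v_{a_j}|+|v_{b_j}|$. The *delay* $D$ is the least $d\in\{1,\dots,N-m\}$ such that

$$\xi_{m+1}+\dots+\xi_{m+d}>\theta d\|v\|,$$

and $D=0$ if there is no such $d$.

**Proposition 2.** *If level $m$ is good for $q$ and $D=0$, then the call $q$ has the same reply $u$, including the germ, for $\ell_m$ and $\ell_N$. If also $m<N$, then*

$$f(u)-\min f\ge\alpha_{m+1}^2/20-2\alpha_N.$$

*Proof.* Take any $m$-saddle and any $t>m$. By (2) and the definition of $c_{ts}$,

$$A_t-A_m=\tau v^\top(y_t-y_m)-\tfrac14\alpha_m^2\mu_m-\big(W_m(v)-W_t(v)\big),$$

$$B_t-B_m=\sigma v^\top(z_t-z_m)-\tfrac14\alpha_m^2\lambda_m-\big(W_m(r)-W_t(r)\big).$$

Write $\Sigma=\alpha_m+\|v\|$. Both wall differences are at least $(\alpha_m-\alpha_t)\Sigma/20$.

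On level $m$, the vector $y_t-y_m$ equals $\alpha_m(e_{a_m}+\frac12e_{b_m})$. On a level $j\in(m,t]$, its entries are at most $2\alpha_j$ in absolute value, and elsewhere it vanishes. The same holds for $z_t-z_m$ with $a$ and $b$ exchanged. Since $D=0$ and the $\alpha_j$ decrease, summation by parts gives

$$\sum_{j=m+1}^t\alpha_j\xi_j\le\theta\|v\|\sum_{j=m+1}^t\alpha_j.$$

By (7) and (8), the first two terms in each difference total at most

$$\theta\Sigma\Big(\alpha_m+\tfrac{12}5\sum_{j=m+1}^t\alpha_j\Big)\le4\theta\Sigma\sum_{j=m}^{t-1}\alpha_j=\frac{(\alpha_m-\alpha_t)\Sigma}{25}.$$

Consequently,

$$A_t<A_m\quad\text{and}\quad B_t<B_m\qquad\text{for all }t>m. \tag{9}$$

Every $m$-saddle for $q$ is therefore an $N$-saddle.

Let $u$ minimize $\ell_m+q$. The saddle conditions involve $\hat q$ only through its gradient at $x$. By (4), the call $q$ and the evaluation call at $u$ thus have the same $m$-saddles.

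Now let $u^i\to u$, and choose $m$-saddles for evaluation at $u^i$. Their $x$-components converge, by continuity of the minimizer in (3). Their other components are bounded, since $\|v\|\le\|r\|$. Every limit point is an $m$-saddle for evaluation at $u$, so the strict inequalities (9) hold for all large $i$. Hence $\ell_m(u^i)=\ell_N(u^i)$ for all large $i$. The two losses therefore agree near $u$, and by convexity $u$ also minimizes $\ell_N+q$.

For the last claim, put $s=m+1$. At an $N$-saddle, $\lambda$ attains the minimum defining $F_N(x)$. Since $c_{ts}\ge W_t(0)$,

$$F_N(x)\ge\Psi(x,\lambda;e_s,0)\ge z_s^\top x+W_s(r).$$

All entries of $z_s$ except the one at $a_s$ lie in $[0,2]$. Also $|x_{a_s}|=|r_{a_s}|\le\theta\|r\|$, because $D=0$. Thus

$$F_N(x)-\mathbf 1^\top x+\|x\|_1\ge W_s(r)-\tfrac12\alpha_s\theta\|r\|\ge\tfrac12W_s(r)\ge\alpha_s^2/20.$$

Finally, $\|u\|_1+\|u-x\|^2/(2\eta)\ge\|x\|_1-\eta n/2$. Combining these bounds with (3) and Proposition 1 proves the claim. □

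The next estimate is of Hsu–Robbins type, and its proof uses the two-passage argument of Hoffmann-Jørgensen (1974).

**Proposition 3.** *Fix $q$ and the first $m$ levels. If $n\theta^2\ge512$, then $\mathbb E D\lesssim1/(n\theta^2)$.*

*Proof.* The vector $v$ is fixed. If it is zero then $D=0$, so we may normalize $\|v\|=1$. Set $\xi_j=0$ for $j>N$.

Given the earlier levels, each of $a_j$ and $b_j$ is uniform on at least $n/2$ coordinates. Thus, conditionally on those levels,

$$\mathbb E\xi_j^2\le8/n,\qquad \mathbb E\xi_j\le\theta/8,\qquad \Pr(\xi_j>\gamma)\le\tfrac4n\,\#\{i:|v_i|>\gamma/2\}.$$

Let $d\in\{1,2,4,\dots\}$. If $d/2<D\le d$, the martingale obtained by centering $\xi_{m+1},\dots,\xi_{m+d}$ ends above $3\theta d/8$. In that case either some $\xi_j$ exceeds $\theta d/8$, or the martingale first passes $\theta d/8$ and afterwards rises by another $\theta d/8$. By Kolmogorov's inequality, each of these two passages has conditional probability at most $512/(n\theta^2d)$. Hence

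$$\Pr(d/2<D\le d)\le\frac{4d}n\,\#\{i:|v_i|>\theta d/16\}+\Big(\frac{512}{n\theta^2d}\Big)^2.$$

Multiply by $d$ and sum over powers of two. The first terms contribute $O(\sum_iv_i^2/(n\theta^2))$, and the second terms contribute $O((n\theta^2)^{-2})$. □

It remains to show that levels are often good. The difficulty is that the saddle point depends on the very coordinates being tested in (7) and (8). We handle this by comparing two independent choices of the last level.

Fix $q$ and the first $m-1$ levels, and let $S$ be the set of unused coordinates. The function $\Psi$ is homogeneous of degree two in $(\alpha,x,v)$. After rescaling these variables and $l$, we may assume in the next two propositions that $\alpha_m=1$.

For a choice $\omega=(a,b)$ of level $m$, write

$$y=e_a-\tfrac12e_b,\qquad z=e_b-\tfrac12e_a,\qquad |v|_\omega=|v_a|+|v_b|.$$

Primes denote the corresponding objects for a second choice $\omega'$.

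**Proposition 4.** *If $\omega$ and $\omega'$ are disjoint, any two corresponding $m$-saddles satisfy*

$$\|v-v'\|^2\lesssim\lambda_m\mu_m'+\lambda_m'\mu_m+|v|_\omega+|v'|_{\omega'}+|v|_{\omega'}+|v'|_\omega.$$

*Proof.* Let a dot denote an unprimed quantity minus its primed counterpart, so that $\dot v=v-v'$. Put

$$G=\sum_s\dot\mu_s\big(W_s(r)-W_s(r')\big)+\sum_t\dot\lambda_t\big(W_t(v)-W_t(v')\big).$$

We have $w=v+\sum_s\mu_s\nabla W_s(r)$ and $r=v+\sum_t\lambda_t\nabla W_t(v)$. Convexity of the walls therefore gives

$$\dot w^\top\dot r\ge\|\dot v\|^2+G.$$

By (6), $\dot\lambda^\top(A-A')+\dot\mu^\top(B-B')\ge0$. The terms involving $c_{ts}$ cancel, leaving

$$x^\top Z\dot\mu-x'^\top Z'\dot\mu+w^\top Y\dot\lambda-w'^\top Y'\dot\lambda+G\ge0.$$

By (5) and $H\succ0$,

$$(Z\mu-Z'\mu')^\top\dot x+\dot w^\top(Y\lambda-Y'\lambda')+\dot w^\top\dot r=-\dot x^\top H\dot x\le0.$$

The first $m-1$ columns of $Y$ and $Z$ are the same in both instances. Combining the three inequalities gives

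$$\|\dot v\|^2\le(z-z')^\top(\mu_mx'-\mu_m'x)+(y-y')^\top(\lambda_mw'-\lambda_m'w).$$

On $S$ we have $x=\lambda_my+\sigma v$ and $w=\tau v$, and likewise with primes. Substitute these, using $z^\top y=z'^\top y'=-1$ and $z^\top y'=z'^\top y=0$. □

**Proposition 5.** *There is an absolute constant $K_1$ with the following property. Suppose that $q$ has order at most $k$ and that*

$$\theta\ge K_1\delta,\qquad\text{where }\ \delta=n^{-1/2}+\min\{k,2N\}/n.$$

*Then, given the first $m-1$ levels, level $m$ is good for $q$ with probability at least $1/4$.*

*Proof.* For each $\omega$, select an $m$-saddle, choosing one that violates (7) or (8) whenever possible. Draw $\omega$ and $\omega'$ independently and uniformly from the ordered pairs of distinct elements of $S$.

*A formula for $v$.* Let $\bar R=(I+H)^{-1}$, $R=\bar R_{S,S}$ and $Q=I-R$. The matrices $R$ and $Q$ are positive semidefinite. Put $h_i=Q_{ii}$.

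Multiply the last equation in (5) by $\bar R$ and keep the rows in $S$. With $M=\sigma Q+\tau R$, this gives

$$Mv_S+\lambda_mQy+\mu_mRz\ \in\ U_0:=\operatorname{range}(\bar R_{S,S^c})+\operatorname{span}\{(\bar Rl)_S\}.$$

The subspace $U=U_0+\operatorname{span}\{v_S',Rv_S'\}$ does not depend on $\omega$, and its dimension is at most $\min\{k,2N\}+3$. It contains the vector

$$\phi=M(v-v')_S+\lambda_mQy+\mu_mRz.$$

Rearranging, we obtain

$$v_S=v_S'+M^{-1}\phi-\lambda_mM^{-1}Qy-\mu_mM^{-1}Rz. \tag{10}$$

*Typical pairs.* Although $M$ depends on $\omega$, its inverse is always a power series in $R$ whose $j$th coefficient is at most $2^{-j}$ in absolute value. Let $\Pi$ be the orthogonal projection onto $U$, and set

$$p_i=\sum_{j\ge0}2^{-j}\|\Pi R^je_i\|,\qquad o_{ab}=\sum_{j\ge0}2^{-j}|(R^j)_{ab}|.$$

Then $|(M^{-1}\phi)_i|\le p_i\|\phi\|$, and the $(a,b)$ entries of $M^{-1}Q$ and $M^{-1}R$ are $O(o_{ab})$. Since $\|R\|\le1$, Minkowski's inequality gives

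$$\sum_ip_i^2\le4\dim U,\qquad \sum_{a,b}o_{ab}^2\le4|S|.$$

By independence and Markov's inequality, with probability at least $199/200$ the pairs $\omega,\omega'$ are disjoint and

$$|v'|_\omega\lesssim\delta\|v'\|,\qquad |v|_{\omega'}\lesssim\delta\|v\|,\qquad p_a+p_b\lesssim\sqrt\delta,\qquad o_{ab}\lesssim\delta.$$

Call such an outcome $(\omega,\omega')$ *typical*.

*Inequality (7).* We claim that (7) holds whenever $(\omega,\omega')$ is typical, $h_a\ge h_b$, and

$$|v'|_{\omega'}+\mu_m'\le|v|_\omega+\mu_m. \tag{11}$$

Put $\Gamma=h_a\lambda_m+\mu_m$, $\Sigma=1+\|v\|$ and $\rho=\|v-v'\|$. Since $\|Qe_i\|^2\le h_i$ and $\|Re_i\|^2\le1-h_i$, we have $\|\phi\|\lesssim\rho+\sqrt\Gamma$. By (10), the equations

$$v_a=-\lambda_m(M^{-1}Q)_{aa}+\tfrac12\mu_m(M^{-1}R)_{aa},\qquad v_b=\tfrac12\lambda_m(M^{-1}Q)_{bb}-\mu_m(M^{-1}R)_{bb}$$

hold up to errors of size at most $E$, where

$$E\lesssim\delta\Sigma+\sqrt\delta\,(\rho+\sqrt\Gamma). \tag{12}$$

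The matrices $M,Q,R$ commute, and $I\preceq M\preceq\frac65I$. Therefore

$$\tfrac56h_i\le(M^{-1}Q)_{ii}\le h_i,\qquad \tfrac56(1-h_i)\le(M^{-1}R)_{ii}\le1-h_i.$$

Using $h_a\ge h_b$, we obtain $|v|_\omega\lesssim\Gamma+E$ and

$$v_a+\tfrac12v_b\le-\tfrac12h_a\lambda_m+\tfrac1{12}\mu_m+\tfrac32E. \tag{13}$$

The left side of (7) is thus at most $-\Gamma/8+2E$.

Proposition 4, typicality and (11) give

$$\rho^2\lesssim\Gamma+E+\delta(\Sigma+\rho).$$

Substituting (12) and solving for $\rho$ yields $\rho^2\lesssim\Gamma+\delta\Sigma$. Hence $E\lesssim\delta\Sigma+\sqrt{\delta\Gamma}$, and

$$-\Gamma/8+2E\le K_1\delta\Sigma$$

for an absolute constant $K_1$. This proves the claim.

Let $\mathcal B$ be the set of choices $\omega$ with $h_a\ge h_b$ for which (7) fails. The two sides of (11) are the same function evaluated at $\omega'$ and at $\omega$. By symmetry, the probability that both choices lie in $\mathcal B$ and (11) holds is at least $\Pr(\mathcal B)^2/2$. By the claim, no such outcome is typical. It follows that $\Pr(\mathcal B)\le1/10$.

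*Inequality (8).* Repeat the argument with $\Gamma=\lambda_m+(1-h_b)\mu_m$, and with $\lambda$ in place of $\mu$ in (11). The bounds on $\|\phi\|$, $E$, $|v|_\omega$ and $\rho$ keep the same form, because $1-h_a\le1-h_b$. In place of (13) we have

$$v_b+\tfrac12v_a\le-\tfrac12(1-h_b)\mu_m+\tfrac1{12}\lambda_m+\tfrac32E.$$

So the probability that $h_a\ge h_b$ and (8) fails is also at most $1/10$.

Since $\Pr(h_a\ge h_b)\ge1/2$, level $m$ is good with probability at least $3/10$. □

**Proof of Theorem 2.** Let $K$ be a sufficiently large absolute constant and put $L=\log(1/\epsilon)$. Increasing $\epsilon$ makes the task easier. We may therefore assume that $L\le\sqrt n$ in case (a) and $L\le n/(4K^2)$ in case (b). Set

$$\kappa=\begin{cases}K/\sqrt n&\text{in case (a)},\\ K\sqrt{L/n}&\text{in case (b)},\end{cases}\qquad N=\Big\lfloor\frac L{4\kappa}\Big\rfloor.$$

In both cases $\kappa\le1/2$ and $N\le n/4$, and the hypotheses of Propositions 3 and 5 hold for every permitted call. Choose $c_0$ so that $T+1\le N/40$.

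Fix the algorithm's random bits. Let it finish by evaluating the loss at its output, and then repeat that call forever. On any history where it does not specify a permitted call, let it evaluate at zero.

We reveal the levels one at a time and maintain a stack of provisional replies, initially empty. At the start of stage $m$, let $q_m$ be the algorithm's next call given the replies on the stack. Let $D_m$ be the delay of level $m$ for $q_m$. Reveal level $m$ and proceed as follows.

1. If the stack contains a reply from a stage $j<m$ with $D_j=m-j$, remove the earliest such reply and all replies above it.
2. Otherwise, if level $m$ is good for $q_m$, push the reply to $q_m$ computed from $\ell_m$.

Both tests use only the first $m$ levels. In particular, $q_m$ is determined by the first $m-1$ levels, so Propositions 3 and 5 apply conditionally at every stage.

After stage $N$, every reply on the stack comes from a good level with delay zero. By Proposition 2 and induction from the bottom of the stack, these replies form an initial segment of the algorithm's actual run on $\ell_N$.

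We now count them. By Proposition 5, the number of good levels $m\le N/4-1$ stochastically dominates a binomial variable with success probability $1/4$. For large $n$, it is at least $N/20$ with probability at least $0.99$.

A good level that contributes no reply to the final stack lies in an interval $[j,j+D_j]$ with $D_j\ge1$. There are at most $2\sum_jD_j$ such levels. By Proposition 3, this quantity has expectation $O(N/K^2)$, so it is at most $N/40$ with probability at least $0.99$.

Thus, with probability at least $0.98$, the first $T+1$ replies all come from levels $m\le N/4-1$. For these levels, $\alpha_{m+1}^2\ge\sqrt{\alpha_N}$. Our choice of $N$ gives $e^{-L/2}\le\alpha_N\le e^{1-L/4}$, and the assumption $\epsilon\le n^{-2}$ gives $n\le e^{L/2}$. By Proposition 2, for large $n$ the output $u$ satisfies

$$f(u)-\min f\ \ge\ \frac{\sqrt{\alpha_N}}{20}-2\alpha_N\ \ge\ \frac{e^{-L/4}}{40}\ \ge\ 5n\epsilon\ >\ \epsilon f(0).$$

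This holds with probability at least $0.98$ over the levels, for every value of the random bits. Averaging over the bits, some fixed choice of levels makes the algorithm fail in this way with probability at least $0.98$. □
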